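# A SHORT PROOF OF THE AMIT–PICCIONI THEOREM ON SAMPLING GAUSSIAN RANDOM FIELDS WITH NONLINEAR OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A continuous Gaussian field, whose covariance is the Green's tensor of an elliptic system, is conditioned on an observation whose log-likelihood is bounded and has two bounded derivatives. Amit and Piccioni sampled the conditional law with a Markov process that spends a time $c$ in each of an increasing sequence of Galerkin subspaces. For $c$ above an explicit threshold they proved convergence in distribution, and mean square convergence of the time averages of bounded, almost everywhere continuous functionals. We derive both conclusions from one scalar recursion for the variance of a density. The proof works for every $c>0$ and also gives almost sure convergence of these averages.

*AMS subject classifications.* Primary 60G60; secondary 60J25, 65C05.

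*Key words and phrases.* Gaussian random fields, nonhomogeneous Markov processes, Galerkin approximations, spectral gap.

**1. Introduction.** The problem behind this paper is to compute conditional expectations for a continuous Gaussian random field, given noisy nonlinear measurements. The log-likelihood is assumed to be bounded, together with its first two derivatives. The conditional law is in general not Gaussian, and it lives on an infinite-dimensional space. Amit and Piccioni (1991) proposed to reach it through finite-dimensional subspaces, called levels below. A reversible Markov process is run for a time $c$ at one level. The coordinates needed for the next level are then drawn from the prior, and the procedure is repeated. Their main result, Theorem 3, says that if $c$ is large enough, the law of the process converges to the conditional law and its time averages converge in mean square to conditional expectations.

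Their proof, the only one we know of, expands a product of transition operators into a telescoping sum. It bounds the operator that changes the level by a constant, estimates separately the discrepancy between successive invariant measures, and sums the resulting convolution. The second moment of a time average then requires a further decomposition. The threshold on $c$ appears because relaxation within a level must offset the constant lost at each change of level.

Our proof starts from the observation that this loss tends to nothing. Appending coordinates drawn from the prior multiplies the $L_2$ norm of a density by at most a factor $b_h$, and $b_h\to1$ as the level $h$ grows. Together with the spectral gap, this gives a scalar recursion for any signed measure carried by the process. For total mass one the recursion gives convergence in distribution, and for total mass zero it gives exponential decay of covariances. The operator expansion, the discrepancy estimate and the convolution are no longer needed, and neither is the threshold on $c$.

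Following the $L_2$ norm of a density relative to a moving equilibrium is a familiar device in simulated annealing [see Holley and Stroock (1988)]. The recursion closest to ours is that of Narayanan and Rakhlin (2013), on a fixed state space; for finite chains see also Costa, Morales, An and Kristjuhan (2026). Narayanan and Rakhlin use the supremum of the ratio of successive target densities. Here that supremum need not tend to 1, because the new coordinates are unbounded, so we integrate them out first. Xin, Zhan and Zhang (2026) handle unbounded ratios in fixed dimension through hypercontractivity. Yang and Dunson (2013) allow the dimension to grow but work with uniformly ergodic kernels, which the diffusions below do not have. The bias and variance of averages along nonhomogeneous diffusions are studied through Poincaré inequalities by Andrieu, Ridgway and Whiteley (2016).

No result of Amit and Piccioni is assumed. Lemmas 1 and 3 are standard preliminaries, proved here in full from the classical tools that they also used, namely Kolmogorov's criterion and the Gaussian Poincaré inequality. The simplification lies in Lemma 2 and Section 5.

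**2. The Gaussian field and its Galerkin approximations.** Let $D\subset R^d$ be a bounded smooth domain, and let $\mathscr C=[C(\overline D)]^n$ with the supremum norm $|\cdot|_\infty$. Fix an integer $m>d/2$ and a closed subspace $V$ with $[H_0^m(D)]^n\subset V\subset[H^m(D)]^n$. Equip $V$ with a scalar product $B$ whose norm $|\cdot|_B$ is equivalent to the Sobolev norm.

By the Sobolev extension and embedding theorems [see Adams (1975)], the elements of $V$ extend, linearly and boundedly, to Hölder functions of some order $\alpha\in(0,1)$ on a closed cube $K\supset\overline D$. Hence for $z\in K$ and $1\le i\le n$ there is $g_z^i\in V$ with $B(g_z^i,f)=f_i(z)$ for all $f\in V$, and for some constant $\kappa$,

$$|g_z^i|_B\le\kappa,\qquad |g_z^i-g_{z'}^i|_B\le\kappa|z-z'|^\alpha. \tag{1}$$

The Green's tensor of $B$ is $G_{ij}(z,z')=B(g_z^i,g_{z'}^j)$.

Let $V_1\subset V_2\subset\cdots$ be subspaces of $V$ with dense union and finite dimensions $1\le d_1<d_2<\cdots$. Amit and Piccioni take $d_h=h$ for convenience, but the general case costs nothing more. Choose a $B$-orthonormal basis $\{\varphi_k\}$ of $V$ whose first $d_h$ elements span $V_h$, and put $I_h\xi=\sum_{k\le d_h}\xi_k\varphi_k$ for $\xi\in R^{d_h}$. With $\omega_1,\omega_2,\dots$ independent standard Gaussian variables, set

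$$X^{(h)}=\sum_{k\le d_h}\omega_k\varphi_k,\qquad \Delta^{(h)}=X^{(h+1)}-X^{(h)}.$$

We recall Kolmogorov's tightness criterion [see Kunita (1990), Section 1.4]. A family of continuous $R^n$-valued random fields $S$ on $K$ is tight for the uniform topology if there are positive constants $\beta,\delta,C$, common to the family, such that $E|S(z)|^\beta\le C$ and $E|S(z)-S(z')|^\beta\le C|z-z'|^{d+\delta}$ for all $z,z'\in K$.

LEMMA 1. *There is a continuous centered Gaussian field $X$ on $\overline D$ with covariance $G$. As $h\to\infty$, $X^{(h)}\to X$ and $\Delta^{(h)}\to0$ in distribution in $\mathscr C$.*

PROOF. The $i$th component of $\varphi_k(z)$ is the Fourier coefficient $B(g_z^i,\varphi_k)$. If $S$ is any of the fields $X^{(h)}$ or $\Delta^{(h)}$, Bessel's inequality and (1) therefore give

$$ES_i(z)^2\le\kappa^2,\qquad E\big(S_i(z)-S_i(z')\big)^2\le\kappa^2|z-z'|^{2\alpha}.$$

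These variables are centered Gaussian, so the criterion applies with any $\beta>d/\alpha$, and both sequences are tight. By Parseval's identity the covariance of $X^{(h)}$ tends pointwise to $G$. The covariance of $\Delta^{(h)}$ is the difference of those of $X^{(h+1)}$ and $X^{(h)}$, so it tends to zero. Thus the finite-dimensional distributions converge. With tightness, this gives both limits and the existence of $X$. □

The field $X$ is the signal, and its law is denoted by $P_X$.

**3. The conditional distributions.** The observation $y$ is fixed, and it enters only through its negative log-likelihood $Q:\mathscr C\to R$. We assume that $Q$ is bounded and has bounded first and second Fréchet derivatives. After adding a constant, $Q\ge0$. Let $\mathscr Q=\sup Q$, and let $\ell$ be a Lipschitz constant for $Q$. By Bayes' formula the conditional law of the signal is

$$P_X^y(df)=\frac{e^{-Q(f)}P_X(df)}{Ee^{-Q(X)}}.$$

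Let $\mu_h$ be the standard Gaussian measure on $R^{d_h}$ and let $Q_h=Q\circ I_h$. The target at level $h$ is the probability measure

$$\nu_h=Z_h^{-1}e^{-Q_h}\mu_h,\qquad Z_h=\int e^{-Q_h}\,d\mu_h.$$

We write $(\cdot,\cdot)_h$, $|\cdot|_h$ and $\operatorname{var}_h$ for the scalar product, norm and variance in $L_2(\nu_h)$.

Call $F:\mathscr C\to R$ *admissible* if it is bounded and measurable and its discontinuities form a $P_X^y$-null set. That set is then also $P_X$-null. Weak convergence implies convergence of the integrals of bounded measurable functions that are continuous almost everywhere under the limit law [see Billingsley (1968), Theorem 5.2]. So for admissible $F$, Lemma 1 gives

$$\int F\circ I_h\,d\nu_h=\frac{E\big[F(X^{(h)})e^{-Q(X^{(h)})}\big]}{Ee^{-Q(X^{(h)})}}\longrightarrow P_X^y(F). \tag{2}$$

Applied to a bounded continuous function of $\Delta^{(h)}$, Lemma 1 also gives

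$$b_h:=E\exp\big(\min\{\mathscr Q,\ \ell\,|\Delta^{(h)}|_\infty\}\big)\longrightarrow1. \tag{3}$$

This number bounds the cost of a change of level. Let $\gamma_h$ be the standard Gaussian measure on $R^{d_{h+1}-d_h}$, so that $\mu_{h+1}=\mu_h\otimes\gamma_h$.

LEMMA 2. *For $u\in L_2(\nu_h)$, the signed measure $(u\nu_h)\otimes\gamma_h$ has a density $u^+$ with respect to $\nu_{h+1}$, and*

$$|u^+|_{h+1}\le b_h|u|_h.$$

PROOF. Put $q(\xi,\eta)=Q_{h+1}(\xi,\eta)-Q_h(\xi)$. The field $I_{h+1}(\xi,\eta)-I_h\xi$ depends only on $\eta$, and under $\gamma_h$ it has the law of $\Delta^{(h)}$. Hence

$$\int e^{|q(\xi,\eta)|}\,\gamma_h(d\eta)\le b_h\qquad\text{for every }\xi.$$

In particular $Z_{h+1}/Z_h=\iint e^{-q}\,d\gamma_h\,d\nu_h\le b_h$. The density is $u^+(\xi,\eta)=(Z_{h+1}/Z_h)\,e^{q(\xi,\eta)}u(\xi)$, and so

$$|u^+|_{h+1}^2=\iint u^+u\,d\gamma_h\,d\nu_h=\frac{Z_{h+1}}{Z_h}\int u^2\Big(\int e^{q}\,d\gamma_h\Big)d\nu_h\le b_h^2|u|_h^2.\qquad\square$$

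The map $u\mapsto u^+$ is the adjoint of the operator $\pi_{h,h+1}$ of Amit and Piccioni, whose norm they bound by $e^{\mathscr Q}$.

**4. The processes at a fixed level.** Amit and Piccioni offer two choices of dynamics on $R^{d_h}$, and we treat both. In each case $T_t^{(h)}$ denotes the transition semigroup and $A_h$ its generator in $L_2(\nu_h)$.

The first is the Langevin diffusion, which in our orthonormal coordinates reads

$$d\xi_t=-\big(\xi_t+\nabla Q_h(\xi_t)\big)\,dt+\sqrt2\,dW_t. \tag{4}$$

Its drift is Lipschitz, so it is a Feller process for which the smooth compactly supported functions form a core [see Ethier and Kurtz (1986), Chapter 8, Section 2]. For such functions, integration by parts gives $\int A_h\psi\,d\nu_h=0$ and

$$-(A_h\psi,\chi)_h=\int\nabla\psi\cdot\nabla\chi\,d\nu_h.$$

Thus $\nu_h$ is invariant and the semigroup extends to $L_2(\nu_h)$, with the same core. Its generator is symmetric, so the semigroup is self-adjoint.

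The second is the jump process with generator

$$A_h\psi(\xi)=Z_h\int\big(\psi(\zeta)-\psi(\xi)\big)k_h(\xi,\zeta)\,\nu_h(d\zeta). \tag{5}$$

Here $k_h$ is continuous and symmetric, and $0<k_{\min}\le k_h(\xi,\zeta)\le e^{Q_h(\zeta)}$ with $k_{\min}$ independent of $h$. The jump rate is at most 1, so $A_h$ is bounded and symmetric, and the semigroup is again self-adjoint.

LEMMA 3. *Let $\lambda=e^{-\mathscr Q}$ for* (4) *and $\lambda=k_{\min}e^{-\mathscr Q}$ for* (5). *Then for all $h$, $t\ge0$ and $u\in L_2(\nu_h)$,*

$$\operatorname{var}_h\big(T_t^{(h)}u\big)\le e^{-2\lambda t}\operatorname{var}_h(u).$$

PROOF. For (4) we use the perturbation argument of Holley and Stroock (1987). Let $\psi$ be in the core and $\bar\psi=\int\psi\,d\mu_h$. The Gaussian Poincaré inequality states that $\int(\psi-\bar\psi)^2d\mu_h\le\int|\nabla\psi|^2d\mu_h$ [see Bakry, Gentil and Ledoux (2014), Section 4.1]. Since $\nu_h\le Z_h^{-1}\mu_h\le e^{\mathscr Q}\nu_h$,

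$$\operatorname{var}_h(\psi)\le\int(\psi-\bar\psi)^2d\nu_h\le Z_h^{-1}\int|\nabla\psi|^2d\mu_h\le-e^{\mathscr Q}(A_h\psi,\psi)_h.$$

For (5), since $Z_h\ge e^{-\mathscr Q}$,

$$-(A_h\psi,\psi)_h=\frac{Z_h}2\iint\big(\psi(\zeta)-\psi(\xi)\big)^2k_h(\xi,\zeta)\,\nu_h(d\xi)\,\nu_h(d\zeta)\ge\lambda\operatorname{var}_h(\psi).$$

In both cases $(A_h\psi,\psi)_h\le-\lambda\operatorname{var}_h(\psi)$ holds on a core, and hence on the domain of $A_h$. For $u$ in that domain it follows that $\frac d{dt}\operatorname{var}_h(T_t^{(h)}u)\le-2\lambda\operatorname{var}_h(T_t^{(h)}u)$. Integrate, and extend to all $u$ by density. □

**5. The process of increasing dimension.** Fix $c>0$, and put $t_h=c(h-1)$ and $h_t=[t/c]+1$. The Markov process $x_t$ starts with law $\mu_1$. During $[t_h,t_{h+1})$ it moves in $R^{d_h}$ according to $T^{(h)}$. It then passes to

$$x_{t_{h+1}}=(x_{t_{h+1}-},\eta_h),$$

where $\eta_h$ has law $\gamma_h$ and is independent of the past. The field it represents is $I(x_t)=I_{h_t}x_t$. Theorem 3 of Amit and Piccioni (1991) is the case $d_h=h$, $c>\mathscr Q/\lambda$ of the following statement.

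THEOREM 1. *Under the assumptions of Sections 2 and 3, for either of the dynamics* (4) *and* (5) *and for every $c>0$:*

(a) *The law of $I(x_t)$ tends weakly to $P_X^y$ in $\mathscr C$ as $t\to\infty$.*

(b) *For every admissible $F$,*

$$L_t(F)=\frac1t\int_0^t\big(F(I(x_s))-P_X^y(F)\big)\,ds$$

*tends to zero in mean square.*

PROOF. Fix $s\ge0$ and a bounded measurable function $w$ of the state at time $s$. Consider the signed measures

$$\sigma_t(\Gamma)=E\big[w(x_s)1_\Gamma(x_t)\big],\qquad t\ge s,$$

all of which have total mass $a=Ew(x_s)$. By the Markov property they are carried forward by the transition kernels of the process.

Suppose that $\sigma_s$ has a density $u_s\in L_2(\nu_{h_s})$ with respect to $\nu_{h_s}$. Within level $h$ a density evolves by the adjoint of $T^{(h)}$, which is $T^{(h)}$ itself. At a change of level, $u$ becomes $u^+$. So every $\sigma_t$ has a density $u_t\in L_2(\nu_{h_t})$. By Lemmas 3 and 2, its variance $v(t)=|u_t|_{h_t}^2-a^2$ satisfies

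$$\begin{aligned}
v(t)&\le e^{-2\lambda(t-r)}v(r) &&\text{if } s\le r\le t\text{ and }h_r=h_t,\\
v(t_{h+1})&\le b_h^2\,v(t_{h+1}-)+(b_h^2-1)a^2 &&\text{if } t_{h+1}>s.
\end{aligned}\tag{6}$$

We apply (6) once with $a=1$ and once with $a=0$. Let $F$ be admissible, with $|F|\le1$ after scaling, and write $F_t=F(I(x_t))$.

(a) Take $s=0$ and $w=1$. Then $u_t$ is the density of the law of $x_t$, which we call $p_t$, and $p_0=Z_1e^{Q_1}$ is bounded. By (6),

$$v(t_{h+1})\le b_h^2e^{-2\lambda c}\,v(t_h)+b_h^2-1.$$

Given $\varepsilon>0$, (3) shows that $v(t_{h+1})\le e^{-\lambda c}v(t_h)+\varepsilon$ for all large $h$, whence $\limsup v(t_h)\le\varepsilon/(1-e^{-\lambda c})$. Thus $v(t_h)\to0$, and $v(t)\le v(t_{h_t})\to0$. By the Cauchy–Schwarz inequality,

$$\Big|EF_t-\int F\circ I_{h_t}\,d\nu_{h_t}\Big|\le|p_t-1|_{h_t}=v(t)^{1/2}\longrightarrow0.$$

In view of (2), $EF_t\to P_X^y(F)$ for every admissible $F$. This proves (a), and it shows that $EL_t(F)\to0$. Since $v$ is bounded, we also have $M:=\sup_t|p_t|_{h_t}<\infty$.

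(b) Take any $s$ and $w=F\circ I_{h_s}-EF_s$. Now $a=0$, and $u_s=wp_s$ has norm at most $2M$. For $t\ge s$, (6) gives

$$|\operatorname{cov}(F_s,F_t)|=\big|(F\circ I_{h_t},u_t)_{h_t}\big|\le v(t)^{1/2}\le2Me^{-\lambda(t-s)}\prod_{h_s\le h<h_t}b_h.$$

The product has at most $(t-s)/c+1$ factors, and by (3), $b_h\le e^{\lambda c/2}$ for all but finitely many $h$. So the right-hand side is at most $Ce^{-\lambda(t-s)/2}$, with $C$ independent of $s$ and $t$. Integrating over both times, we get

$$\operatorname{var}L_t(F)\le\frac{4C}{\lambda t}. \tag{7}$$

The mean and the variance of $L_t(F)$ both tend to zero, which proves (b). □

REMARK. Under the same assumptions, the convergence in (b) also holds almost surely. By (7) the variances of $L_{k^2}(F)$, $k=1,2,\dots$, are summable. Since the means tend to zero, $L_{k^2}(F)\to0$ with probability 1. For $|F|\le1$ and $k^2\le t\le(k+1)^2$ we have $|L_t(F)-L_{k^2}(F)|\le2(t-k^2)/t$, which tends to zero. A single run of the process therefore computes the conditional expectation of an admissible functional, however small the fixed time $c$ spent at each level.
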